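# Confidence Intervals for High-dimensional Quantile Regression: The Exact Trade-off between Length and Coverage Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased $\ell_1$-penalized quantile regression gives confidence intervals of length $n^{-1/2}$ under heteroscedastic noise. Yan, Wang and Zhang (2023) bounded the coverage error of such an interval by a quantity of order $n^{-1/10}$ at best. We determine the smallest possible coverage error as a function of the permitted length, for Lipschitz conditional densities. Let $s$ and $k$ be the sparsities of the coefficient vector and of the relevant row of the inverse Hessian, and put
$$b_n=\frac{s\log p}{\sqrt n}+\frac{\{(s\wedge k)\log p\}^{5/6}}{n^{1/3}}.$$
There are thresholds $1=\kappa_1<\kappa_2\le\kappa_3\le\cdots$, given by a Gaussian moment problem, with the following property. Among intervals whose expected length is at most $\kappa$ times the Wald length, the minimax coverage error has exact order $b_n^{2m}$ when $\kappa_m<\kappa<\kappa_{m+1}$, $p\ge n^{2m}$ and $b_n\to0$. The thresholds grow like $\sqrt m$. For bounded sparsity, a nonrandomized interval of nearly the Wald length has error $n^{-2/3}(\log p)^{5/3}$, and randomized intervals attain every power of this rate at a constant-factor cost in length.

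**Keywords:** High-dimensional quantile regression, convolution smoothing, coverage error, minimax lower bound, Edgeworth expansion

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) describes heterogeneous effects and needs no moment conditions on the noise. When the dimension $p$ exceeds the sample size $n$, an $s$-sparse coefficient vector can be estimated by $\ell_1$-penalization (Belloni and Chernozhukov, 2011). Inference requires removing the bias of the penalty, as Zhang and Zhang (2014) and Van de Geer et al. (2014) did for the Lasso. For quantile regression, see Bradic and Kolar (2017), Belloni et al. (2019), Giessing and Wang (2023) and Sun and Xia (2025), and the partially penalized tests of Jacobson et al. (2026). This literature shows that coverage tends to the nominal level. We ask how fast it can do so.

Explicit rates have been obtained through convolution smoothing (Fernandes et al., 2021; Tan et al., 2022b). Write $L=\log(p\vee n)$. Theorem 5 of Yan et al. (2023) assumes $s\lesssim\sqrt L$ and a sparse inverse Hessian. At the best bandwidth, it bounds the coverage error of a Wald interval by
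$$s^{4/5}(\log p)^{3/5}L^{13/10}\,n^{-1/10}. \tag{1}$$
Chang et al. (2026, Theorem 1) prove a coordinatewise Berry–Esseen bound under a bandwidth-free sparsity condition. Its best power of $n$ is again $n^{-1/10}$. In fixed dimension, Portnoy (2012) obtains coverage error $n^{-2/3}\log n$ when the conditional quantiles are linear and smooth in the quantile level.

Worst-case coverage error was studied in other models by Hall and Jing (1995) and Calonico et al. (2022). Cai and Guo (2017) and Armstrong and Kolesár (2018) study the different problem of minimizing length when over-coverage is free. We know of no published lower bound on coverage error in high-dimensional quantile regression.

Coverage error must be judged together with length, because a coin toss between $\mathbb R$ and $\emptyset$ has exact coverage. We determine the trade-off between the two. Let $k$ bound the sparsity of the debiasing direction, with $k=p$ allowed, and set
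$$q=s\wedge k,\qquad b_n=\frac{sL}{\sqrt n}+\frac{(qL)^{5/6}}{n^{1/3}}. \tag{2}$$
Our contributions are the following.

1. We construct a nonrandomized interval with length arbitrarily close to the Wald length and coverage error $O(b_n^2)$. This replaces (1) by at most $(sL)^{5/3}n^{-2/3}$, without the restriction $s\lesssim\sqrt L$.

2. For every $m$, we construct an interval with coverage error $O(b_n^{2m})$ whenever the permitted length exceeds $\kappa_m$ times the Wald length. No further smoothness is needed as $m$ grows.

3. We prove that for $p\ge n^{2m}$, no interval does better than $b_n^{2m}$ below the next threshold $\kappa_{m+1}$. Thus the rates, including their logarithms, and the thresholds are both sharp. The same holds for arbitrary confidence sets, with their own thresholds.

Section 2 describes the model and the procedures, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendix.

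**Notation:** $\varphi$ and $\Phi$ are the standard normal density and distribution function. The nominal level is $1-\varrho\in(0,1)$, and $z=\Phi^{-1}(1-\varrho/2)$. We write $|C|$ for the Lebesgue measure of $C\subset\mathbb R$ and $\mathrm{TV}(g)$ for the total variation of a function. The norm $\|u\|_{(q)}$ is the Euclidean norm of the $q$ entries of $u$ that are largest in modulus. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n,p,s,k$ or on the distribution within the model class.

## 2. Background and problem setup

### 2.1 Sparse quantile regression: length and coverage error

We observe $n$ independent copies of $(y,x)\in\mathbb R\times\mathbb R^p$, where $x_1\equiv1$ and
$$y=x^\top\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid x)=\tau .$$
The target is $\theta=\alpha^\top\beta^*$ for a given unit vector $\alpha$. With $f(\cdot\mid x)$ the conditional density of $\varepsilon$, define
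$$J=\mathbb E[f(0\mid x)xx^\top],\qquad w=J^{-1}\alpha,\qquad \sigma^2=\tau(1-\tau)\,\mathbb E(x^\top w)^2 .$$
To first order, the Wald interval of Yan et al. (2023) has length $2z\sigma/\sqrt n$. For a possibly randomized confidence set $C$, and the class $\mathcal P$ of Section 3.1, let
$$\mathrm{err}(C)=\sup_{\mathcal P}\big|\mathbb P(\theta\in C)-(1-\varrho)\big|,\qquad 
\mathrm{len}(C)=\sup_{\mathcal P}\frac{\sqrt n\,\mathbb E|C|}{2z\sigma}.$$
The minimax coverage error at length $\kappa$ is
$$\mathcal E_n^\bullet(\kappa)=\inf\{\mathrm{err}(C):\mathrm{len}(C)\le\kappa\},\qquad \bullet\in\{\mathrm I,\mathrm S\}.$$
For $\bullet=\mathrm I$ the infimum is over intervals, possibly empty. For $\bullet=\mathrm S$ it is over all sets with a measurable graph.

### 2.2 Inverting a debiased smoothed score

Let $\rho_\tau(u)=u(\tau-\mathbb I\{u<0\})$ and $K_h=(2h)^{-1}\mathbb I_{[-h,h]}$. The smoothed loss $\ell_h=\rho_\tau*K_h$ has derivative $\psi_h(u)$, equal to $\tau-\frac12+\frac u{2h}$ clipped to $[\tau-1,\tau]$. Put
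$$r_n=\sqrt{sL/n},\quad \lambda=C_1\sqrt{L/n},\quad h_0=n^{-3/4},\quad h_1=r_n^{2/3},\quad h_2=(qL/n)^{1/3}+r_n .$$

**Algorithm 1** (Score interval).

1. Fix $\gamma\in(0,1/6]$. Form disjoint folds $D_1,D_2,D_3$ of size $N=\lfloor\gamma n\rfloor$. The remaining $n_0$ observations form $D_0$.
2. Minimize $N^{-1}\sum_i\ell_{h_1}(y_i-x_i^\top\beta)+\lambda\|\beta\|_1$ on $D_1$ to get $\widetilde\beta$, and on $D_3$ to get $\widehat\beta$.
3. With $\widehat J=N^{-1}\sum_{D_2}K_{h_2}(y_i-x_i^\top\widetilde\beta)x_ix_i^\top$, solve the convex program
$$\widehat w\in\arg\min\{\|u\|_1:\ \|\widehat Ju-\alpha\|_{(q)}\le C_2h_2\}. \tag{3}$$
4. Set $\widehat u=\widehat w/(\alpha^\top\widehat w)$, $a_i=x_i^\top\widehat u$ and $\beta(t)=\widehat\beta+(t-\alpha^\top\widehat\beta)\widehat u$. Define
$$\xi_i(t)=a_i\psi_{h_0}\big(y_i-x_i^\top\beta(t)\big),\qquad V_i(t)=\tau(1-\tau)a_i^2+(2\tau-1)a_i\xi_i(t),$$
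$$T(t)=\sum_{D_0}\xi_i(t)\Big/\Big(\sum_{D_0}V_i(t)\Big)^{1/2},\qquad W=\{t:|t-\alpha^\top\widehat\beta|\le n^{-1/8}\}.$$

*Output:* the convex hull $\widehat C$ of $\{t\in W:|T(t)|\le z\}$.

If a step is undefined, we set $T\equiv0$ and return $\emptyset$. Note that $\alpha^\top\beta(t)=t$ and that each $\xi_i(t)$ is nonincreasing in $t$.

Several ingredients are borrowed. Step 2 is the estimator of Tan et al. (2022b), and (3) is CLIME (Cai et al., 2011) with a different norm. Score inversion appears in Belloni et al. (2019) and Tan et al. (2022a), sample splitting in Chernozhukov et al. (2018), and a path through a pilot estimate in van der Laan and Rubin (2006). The benefit of the combination is that the error in $\widehat J$ affects coverage only through its product with the error in $\widehat\beta$.

### 2.3 Calibration to higher order

To reduce the error further, we replace the acceptance rule $\mathbb I_{[-z,z]}$ by a function $g$ that is less sensitive to a shift. Let $\mathcal F$ be the convex class of Schwartz functions $g:\mathbb R\to[0,1]$ such that each derivative of $g$ is bounded in modulus by a multiple of $\min(g,1-g)$.

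We also remove the non-Gaussian cumulants of the score, in the spirit of Edgeworth inversion (Hall, 1983). Using independent folds makes the correction exactly unbiased.

**Algorithm 2** (Order $m$, with $g\in\mathcal F$).

1. Take $\gamma\le1/(16m+6)$. Run Algorithm 1 after moving $8m$ further folds of size $N$ out of $D_0$. Put
$$\widehat\nu^2=\frac{\tau(1-\tau)}N\sum_{D_3}a_i^2,\qquad Z(t)=\frac1{\widehat\nu\sqrt{n_0}}\sum_{D_0}\xi_i(t).$$
2. On the $l$-th new fold, compute Fisher's unbiased $k$-statistic for the $j$-th cumulant of $\xi_i(t)/\widehat\nu$. Multiply it by $n_0^{1-j/2}$ to get $\widehat c_{j,l}(t)$, and set
$$\widehat\Lambda_{l,t}(u)=\sum_{j=2}^{8m}\widehat c_{j,l}(t)\frac{u^j}{j!}-\frac{u^2}2 .$$
3. With $\partial$ denoting differentiation, define
$$\widehat g_t=\sum_{l=0}^{8m}\frac{(-1)^l}{l!}\widehat\Lambda_{1,t}(\partial)\cdots\widehat\Lambda_{l,t}(\partial)\,g,\qquad G(t)=\widehat g_t(Z(t))\,\mathbb I\{t\in W\}.$$
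4. Draw $U$ uniformly from $[0,1]$. Let $G_+(t)$ and $G_-(t)$ be the positive and negative variations of $G$ on $(-\infty,t]$.

*Output for sets:* $\{t:U<G(t)\}$ if $0\le G\le1$, and $\emptyset$ otherwise.

*Output for intervals:* $\{t:G_-(t)\le U<G_+(t)\}$ if $0\le G\le1$ and $\mathrm{TV}(G)\le2$, and $\emptyset$ otherwise.

The functions $G_\pm$ are nondecreasing and bounded by $\mathrm{TV}(G)/2$, and their difference is $G$. So the second output is an interval. When its conditions hold, either output contains $t$ with conditional probability $G(t)$.

## 3. Statistical analysis

### 3.1 Assumptions and pilot estimators

Fix $\tau\in(0,1)$ and $M\ge2/\{\tau(1-\tau)\}$, and let $1\le s,k\le p$. The class $\mathcal P$ consists of all distributions satisfying the following conditions.

**Assumption 1.** *Almost surely, $f(\cdot\mid x)$ is $M$-Lipschitz, is bounded by $M$, and satisfies $f(0\mid x)\ge1/M$.*

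**Assumption 2.** *For all unit vectors $u$ and all $t\ge0$, $\mathbb P(|x^\top u|\ge Mt)\le2e^{-t^2/2}$ and $\mathbb E(x^\top u)^2\ge1/M$.*

**Assumption 3.** *$\|\beta^*\|_0\le s$.*

**Assumption 4.** *$\|w\|_0\le k$. If $k>s$, then also $\|w\|_1\le M$.*

The first three correspond to Assumptions 2–4 of Yan et al. (2023). The last concerns one direction only and allows it to be dense. As in Chang et al. (2026), it is imposed on the unsmoothed Hessian; Remark 2 treats the smoothed one.

Throughout, $p,s,k,\alpha$ may vary with $n$, and **we assume $b_n\to0$**. In particular, $r_n=o(n^{-1/4})$. Also $b_n\ge n^{-1/3}$.

**Theorem 1.** *Fix $A\ge1$, and take $C_1$ and then $C_2$ sufficiently large. Uniformly over $\mathcal P$, with probability $1-O(n^{-A})$,*
$$\|\widehat\beta-\beta^*\|_2\lesssim r_n,\qquad \|\widehat w-w\|_2\lesssim\sqrt{h_2},\qquad \big|\widehat u^\top J\{\beta(\theta)-\beta^*\}\big|\lesssim b_n/\sqrt n .$$

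### 3.2 Berry–Esseen bound and hypothesis testing

**Theorem 2.** *With the tuning of Theorem 1, uniformly over $\mathcal P$,*
$$\sup_{u\in\mathbb R}\big|\mathbb P\{T(\theta)\le u\}-\Phi(u)\big|\lesssim b_n,\qquad 
\sup_{u\ge0}\big|\mathbb P\{|T(\theta)|\le u\}-2\Phi(u)+1\big|\lesssim b_n^2 . \tag{4}$$
*The interval of Algorithm 1 satisfies $\mathrm{err}(\widehat C)\lesssim b_n^2$ and $\limsup_n\mathrm{len}(\widehat C)\le(1-3\gamma)^{-1/2}$.*

The square in (4) comes from the familiar cancellation between the two tails of an Edgeworth expansion (Hall, 1992).

**Remark 1.** Given any $\omega_n\to\infty$, letting $\gamma\to0$ slowly enough gives $\mathrm{len}(\widehat C)\le1+o(1)$ and $\mathrm{err}(\widehat C)\le\omega_nb_n^2$. The test of $\theta=\theta_0$ that rejects when $|T(\theta_0)|>z$ has size $\varrho+O(b_n^2)$. If Assumption 4 holds for each of $H$ coordinates, the Bonferroni procedure has familywise error at most $\varrho+O(Hb_n^2)$.

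**Remark 2.** Yan et al. (2023) place their sparsity condition on the smoothed Hessian $J_h$, for which $\|J_h-J\|_{\rm op}\lesssim h$. Suppose that Assumption 4 is replaced by $\|J_h^{-1}\alpha\|_1\le M$. Run the algorithms with $q=s$ and with $h_2+h$ in place of $h_2$. All upper bounds then hold with $b_n+h\sqrt{sL}$ in place of $b_n$, provided this tends to zero; see the end of the proof of Theorem 1. At the bandwidth that gives (1), the error of $\widehat C$ is $n^{-3/5}$ up to powers of $L$.

### 3.3 Length thresholds

Let $\mathcal G_m^{\mathrm S}$ be the set of integrable $g:\mathbb R\to[0,1]$ such that
$$\int gP\varphi=(1-\varrho)\int P\varphi\quad\text{for every polynomial $P$ of degree less than }2m. \tag{5}$$
Equivalently, $\int g(u)\varphi(u-v)\,du=1-\varrho+O(v^{2m})$ as $v\to0$. Let $\mathcal G_m^{\mathrm I}$ consist of the members with $\mathrm{TV}(g)\le2$, and define
$$\kappa_m^\bullet=\frac1{2z}\inf_{g\in\mathcal G_m^\bullet}\int g .$$
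These numbers depend only on $m$ and $\varrho$. For sets, this is a moment problem of Markov type (Krein and Nudelman, 1977).

**Proposition 3.** *Both sequences are nondecreasing, $\kappa_1^{\mathrm S}=\kappa_1^{\mathrm I}=1$, and*
$$\sqrt m\lesssim\kappa_m^{\mathrm S}\le\kappa_m^{\mathrm I}\lesssim\sqrt m,$$
*with constants depending only on $\varrho$. The sequence $\kappa_m^{\mathrm S}$ is strictly increasing. Moreover $\kappa_2^{\mathrm S}=(t_2-t_1)/z$, where $0<t_1<1<t_2$ solve*
$$t_1\varphi(t_1)=t_2\varphi(t_2),\qquad 2\{\Phi(t_2)-\Phi(t_1)\}=1-\varrho .$$
*Finally, for $\kappa>\kappa_m^\bullet$ there is $g\in\mathcal F\cap\mathcal G_m^\bullet$ with $\int g<2z\kappa$, and with $\mathrm{TV}(g)<2$ if $\bullet=\mathrm I$.*

At the 95% level, $t_1\approx0.0562$, $t_2\approx2.796$ and $\kappa_2^{\mathrm S}\approx1.398$.

### 3.4 Minimax coverage error

The next two theorems form the main result.

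**Theorem 4.** *Fix $m\ge1$, $\bullet\in\{\mathrm I,\mathrm S\}$ and $\kappa>\kappa_m^\bullet$. Run Algorithm 2 with $g$ from Proposition 3, a sufficiently small $\gamma$, and the tuning of Theorem 1 for $A=m$. For all large $n$, its output $C$ satisfies*
$$\mathrm{len}(C)\le\kappa,\qquad \mathrm{err}(C)\lesssim b_n^{2m}.$$

**Theorem 5.** *Let the target be a slope coefficient, say $\alpha=e_2$, and let $s,k\ge2$.*

*(a) Fix $m\ge1$ and $\kappa<\kappa_{m+1}^\bullet$. If $p\ge n^{2m}$, then $\mathcal E_n^\bullet(\kappa)\gtrsim b_n^{2m}$ for all large $n$. Consequently,*
$$\mathcal E_n^\bullet(\kappa)\asymp\left(\frac{s\log p}{\sqrt n}+\frac{\{(s\wedge k)\log p\}^{5/6}}{n^{1/3}}\right)^{2m}\qquad\text{for }\ \kappa_m^\bullet<\kappa<\kappa_{m+1}^\bullet. \tag{6}$$

*(b) Let $p\ge n^2$, and let $\widehat U$ be an upper confidence bound such that $\sqrt n(\widehat U-\theta)$ is tight uniformly over $\mathcal P$. Then $\mathrm{err}((-\infty,\widehat U])\gtrsim b_n$ for all large $n$.*

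For example, take bounded $s$, $p\ge n^2$ and the 95% level. An interval 1% longer than the Wald interval attains error $n^{-2/3}(\log p)^{5/3}$. No confidence set that is at most 39% longer attains a smaller order. A set that is 40% longer attains $n^{-4/3}(\log p)^{10/3}$. By part (b), one-sided bounds admit no such gain.

## 4. Discussion

When $\log p/\log n\to\infty$, (6) gives the order of the minimax coverage error at every relative length above one, apart from the discrete set of thresholds. We do not determine the exact order at the thresholds. The upper bounds hold for every $p$ with $b_n\to0$, but we do not claim that they are optimal for $p<n^{2m}$.

As in (1), the criterion counts over-coverage as error. Algorithm 2 is randomized, and its main role is to identify what is attainable. Both algorithms are tuned using $s$, $k$ and $M$, and data-driven tuning remains to be studied.

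## Appendix A. Proof of Main Results

The eigenvalues of $J$ and $\mathbb Exx^\top$ are bounded above and away from zero. Hence $\|w\|_2\asymp\alpha^\top w\asymp\sigma\asymp1$. We always take $n$ large.

**Proof of Theorem 1.** Since $\mathbb E[\psi_h(\varepsilon-t)\mid x]=\tau-\frac12\int_{-1}^1\mathbb P(\varepsilon\le t+hu\mid x)\,du$, Assumption 1 gives
$$\big|\mathbb E[\psi_h(\varepsilon-t)\mid x]+f(0\mid x)t\big|\le M(t^2+h^2). \tag{A.1}$$
Therefore, for all $v,\delta\in\mathbb R^p$,
$$\big|\mathbb E[x^\top v\,\psi_h(\varepsilon-x^\top\delta)]+v^\top J\delta\big|\lesssim\|v\|_2(\|\delta\|_2^2+h^2). \tag{A.2}$$

Let $\mathbb E_N$ denote the average over a fold. Suppose that $\chi(t)=\chi(t;x,\varepsilon)$ vanishes at $t=0$ and is $|x^\top v|$-Lipschitz in $t$, for a fixed $v$. Then, with probability at least $1-n^{-A}$,
$$\sup_{\|\delta\|_1\le R}|(\mathbb E_N-\mathbb E)\chi(x^\top\delta)|\le C_AR\|v\|_2\sqrt{L/n}. \tag{A.3}$$
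To see this, take $l=\lceil AL\rceil$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) bound the $l$-th moment norm of the supremum by $4R$ times that of $\max_j|\mathbb E_N[\epsilon\,(x^\top v)x_j]|$, where the $\epsilon_i$ are random signs. The summands are sub-exponential, so the latter norm is $O(p^{1/l}\|v\|_2\sqrt{l/N})$. Markov's inequality gives (A.3).

*Step 1: the penalized estimators.* Let $\widehat\delta=\widehat\beta-\beta^*$ and $R=C_3s\lambda=o(1)$. Put $\delta=\widehat\delta\min(1,R/\|\widehat\delta\|_1)$. By convexity, the penalized objective at $\beta^*+\delta$ is at most its value at $\beta^*$.

Integrating (A.2) along the segment shows that the population excess loss is at least $c\|\delta\|_2^2-Ch_1^2\|\delta\|_2$. Here $h_1^2=o(\lambda\sqrt s)$. Apply (A.3) to the loss increment with $v=e_1$, and take $C_1\ge2C_A$. Since $\|\beta^*\|_1-\|\beta^*+\delta\|_1\le2\sqrt s\|\delta\|_2-\|\delta\|_1$, we obtain
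$$c\|\delta\|_2^2+\lambda\|\delta\|_1\le\frac{\lambda R}2+3\lambda\sqrt s\|\delta\|_2\le\frac{\lambda R}2+\frac c2\|\delta\|_2^2+\frac{9s\lambda^2}{2c}.$$
With $C_3=18/c$, this forces $\|\delta\|_1\le3R/4$, so $\delta=\widehat\delta$. Thus $\|\widehat\delta\|_2\lesssim r_n$ and $\|\widehat\delta\|_1\lesssim\sqrt s\,r_n$. The same bounds hold for $\widetilde\beta-\beta^*$.

*Step 2: a directional bound.* Let $v$ be independent of $D_3$. The optimality conditions give $|\mathbb E_N[x^\top v\,\psi_{h_1}(\varepsilon-x^\top\widehat\delta)]|\le\lambda\|v\|_1$. Bernstein's inequality bounds $(\mathbb E_N-\mathbb E)[x^\top v\,\psi_{h_1}(\varepsilon)]$ by $O(\|v\|_2\sqrt{L/n})$. Because $\psi_{h_1}$ is $h_1^{-1}$-Lipschitz, (A.3) bounds the remaining centered increment by $O(\|v\|_2r_n^2/h_1)$. With (A.2), this yields
$$|v^\top J\widehat\delta|\lesssim\sqrt{L/n}\,\|v\|_1+r_n^{4/3}\|v\|_2 \tag{A.4}$$
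with probability $1-O(n^{-A})$.

*Step 3: the Hessian.* Let $\bar J=\mathbb E[\widehat J\mid D_1]$. Assumptions 1–2 and Step 1 give $\|\bar J-J\|_{\rm op}\lesssim h_2+r_n\lesssim h_2$.

For a fixed unit vector $u$ and $l\ge2$, the $l$-th absolute moment of $K_{h_2}(y-x^\top\widetilde\beta)x_jx^\top u$, given $D_1$, is at most $l!\,C^lh_2^{1-l}$. Bernstein's inequality and $h_2^3\ge qL/n$ give
$$\|(\widehat J-\bar J)u\|_\infty\lesssim\sqrt{L/(nh_2)}+L/(nh_2)\lesssim h_2/\sqrt q$$
simultaneously for $u=w/\|w\|_2,e_1,\dots,e_p$, with probability $1-O(n^{-A})$. Hence $w$ is feasible in (3), and $\|(\widehat J-J)u\|_{(q)}\lesssim h_2\|u\|_1$ for every $u$.

Now put $v=\widehat w-w$. We have $\|\widehat w\|_1\le\|w\|_1$ and $\|Jv\|_{(q)}\lesssim h_2(1+\|v\|_1)$. Separating the $q$ largest entries of $Jv$ gives, for every $u$,
$$|v^\top Ju|\lesssim h_2(1+\|v\|_1)\big(\|u\|_2+\|u\|_1/\sqrt q\big). \tag{A.5}$$
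If $k>s$, then $\|v\|_1\le2M$, and the choice $u=v$ gives $\|v\|_2^2\lesssim h_2$. If $k\le s$, then $\|v\|_1\le2\sqrt q\|v\|_2$. Since $h_2\sqrt q\le b_n\to0$, the same choice gives $\|v\|_2\lesssim h_2$ and $\|v\|_1\lesssim h_2\sqrt q$. In both cases $\alpha^\top\widehat w\asymp1$.

*Step 4: the bias.* Let $d=\beta(\theta)-\beta^*=\widehat\delta-(\alpha^\top\widehat\delta)\widehat u$. Then $\|d\|_2\lesssim r_n$. Also $w^\top Jd=\alpha^\top d=0$, so $\widehat w^\top Jd=v^\top Jd$.

If $k>s$, then $\|d\|_1\lesssim\sqrt s\,r_n$, and (A.5) gives $|v^\top Jd|\lesssim h_2r_n=b_n/\sqrt n$.

If $k\le s$, apply (A.4) to $v$ and to $w$, using $\|w\|_1\lesssim\sqrt q$. Since $qL/n\le r_n^2$,
$$|v^\top Jd|\lesssim|v^\top J\widehat\delta|+h_2|w^\top J\widehat\delta|\lesssim h_2\big(\sqrt{qL/n}+r_n^{4/3}\big)\lesssim(qL/n)^{5/6}+r_n^2=b_n/\sqrt n .$$

For Remark 2, $w^\circ=J_h^{-1}\alpha$ satisfies $\|Jw^\circ-\alpha\|_2\lesssim h$ and is feasible in the modified program. The argument for $k>s$ applies to $v=\widehat w-w^\circ$. The only additional terms are $\|w^\circ-w\|_2\lesssim h$ and $|w^{\circ\top}Jd|\lesssim hr_n$. ∎

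**Proof of Theorem 2.** Condition on $D_1,D_2,D_3$ and work on the event of Theorem 1, where $\theta\in W$. Let $\nu^2=\tau(1-\tau)\mathbb Ea_i^2$. Then $\nu\asymp1$ and $\nu/(\widehat u^\top J\widehat u)=\sigma\{1+o(1)\}$.

Writing $\xi_i=a_i\psi$, we have $V_i-\xi_i^2=a_i^2(\tau-\psi)(\psi-\tau+1)$. This vanishes unless the residual lies in $[-h_0,h_0]$. Together with (A.1) and (A.2), this gives, for $t\in W$,
$$\begin{aligned}
\mathbb E\xi_i(t)&=-(t-\theta)\,\widehat u^\top J\widehat u+O\big(b_n/\sqrt n+(t-\theta)^2\big),\\
\mathbb E\xi_i(t)^2&=\mathbb EV_i(t)+O(h_0)=\nu^2+O(r_n+|t-\theta|).
\end{aligned} \tag{A.6}$$

*Step 1: linearization.* Take $t=\theta$. Divide $\xi_i$ by $(\mathbb EV_i)^{1/2}$ and $V_i$ by $\mathbb EV_i$, which leaves $T$ unchanged. Put $\mu=\sqrt{n_0}\,\mathbb E\xi_i=O(b_n)$. By monotonicity of distribution functions, it suffices to prove (4) for $|u|\le\log n$.

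With probability $1-O(1/n)$, the average of $V_i-1$ is $O(\sqrt{\log n/n})$. On this event, expanding the square root shows that $\{T(\theta)\le u\}$ lies between the two events
$$n_0^{-1/2}\sum_{D_0}Y_i\le u\pm\frac{C\log^2n}n,\qquad Y_i=\xi_i-\frac{u(V_i-1)}{2\sqrt{n_0}}.$$
Here $\mathbb EY_i=\mu/\sqrt{n_0}$ and $\operatorname{Var}Y_i=1-u\operatorname{Cov}(\xi_i,V_i)/\sqrt{n_0}+O(h_0)$. The third cumulant of $Y_i$ is $\mu_3+O(\log n/\sqrt n)$, where $\mu_3$ is that of $\xi_i$.

*Step 2: Edgeworth expansion.* We use Osipov's inequality (Petrov, 1975, Chapter VI, Theorem 1). For i.i.d. $X_i$ with mean zero and variance one,
$$\sup_u\Big|\mathbb P\Big(\sum_{i\le n}X_i\le u\sqrt n\Big)-\Phi(u)+\frac{\mathbb EX_1^3}{6\sqrt n}(u^2-1)\varphi(u)\Big|\lesssim\frac{\mathbb EX_1^4}n+n^6\Big(\varsigma+\frac1{2n}\Big)^n,$$
where $\varsigma=\sup\{|\mathbb Ee^{i\omega X_1}|:|\omega|\ge1/(12\,\mathbb E|X_1|^3)\}$.

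By the Paley–Zygmund and Markov inequalities, the event $\{c\le|a_i|\le C,\ |x_i^\top d|\le1/(4M^2)\}$ has probability bounded away from zero. Given such an $x_i$, the law of $\psi$ dominates $h_0/M$ times the uniform law on $[\tau-1,\tau]$. Moreover, $Y_i$ is affine in $\psi$ with slope bounded away from zero. Thus $\varsigma\le1-ch_0$ for the standardized $Y_i$, and the last term above is $O(1/n)$.

Substituting the cumulants from Step 1 gives
$$\mathbb P\{T(\theta)\le u\}=\Phi(u)+\varphi(u)\Big\{-\mu+\frac{3u^2\operatorname{Cov}(\xi_i,V_i)-\mu_3(u^2-1)}{6\sqrt{n_0}}\Big\}+O(\mu^2+n^{-2/3}).$$
The same expansion holds for $\{T(\theta)<u\}$. The middle term is $O(b_n)$ and is even in $u$. Since $n^{-2/3}\le b_n^2$, (4) follows.

*Step 3: the interval.* Return to the original scaling. For all $t$, $V_i(t)\ge\min(\tau,1-\tau)^2a_i^2$. For fixed $u$, the function $\sum\xi_i(t)-u\{\sum V_i(t)\}^{1/2}$ has almost-everywhere derivative
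$$\sum_i\xi_i'(t)\Big[1-\frac{u(2\tau-1)a_i}{2\{\sum_jV_j(t)\}^{1/2}}\Big].$$
With probability $1-O(1/n)$, $\max_i|a_i|\lesssim\sqrt{\log n}$ and $\sum a_i^2\gtrsim n$. All brackets are then positive, so the function is nonincreasing. Taking $u=\pm z$ shows that the convex hull adds no points. Hence $\mathrm{err}(\widehat C)\lesssim b_n^2$.

*Step 4: length.* Write $t=\theta+\sigma v/\sqrt{n_0}$. By (A.6) and Lyapunov's theorem, $T(t)\Rightarrow N(-v,1)$ for fixed $v$. This holds along any sequence of distributions and of pilot values in the event of Theorem 1.

For $t\in W$, the variable $n_0^{-1/2}\sum\xi_i(t)$ has bounded variance and a mean of modulus at least $c|v|-1$. Also $V_i\le a_i^2$. The Chebyshev and Markov inequalities give $\mathbb P\{|T(t)|\le z\}\lesssim1/(1+v^2)$. By dominated convergence,
$$\frac{\sqrt{n_0}}\sigma\int_W\mathbb P\{|T(t)|\le z\}\,dt\to\int\{\Phi(v+z)-\Phi(v-z)\}\,dv=2z. \tag{A.7}$$
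Expected length is the integral of the inclusion probability (Pratt, 1961). The exceptional events contribute $O(1/n)$ to it, and $n_0\ge(1-3\gamma)n$. ∎

**Proof of Proposition 3.** Monotonicity and $\kappa_m^{\mathrm S}\le\kappa_m^{\mathrm I}$ follow from inclusion of the classes. Unless stated otherwise, polynomials below have degree less than $2m$.

*Lower growth bound.* The function $\mathbb P(\chi^2_{2m}>u^2)=e^{-u^2/2}\sum_{j<m}(u^2/2)^j/j!$ has the form $P\varphi$ and is at most one. So (5) gives $\int g\ge2(1-\varrho)\mathbb E\chi_{2m}\gtrsim\sqrt m$.

*Upper growth bound.* Write $\|P\|^2=\int P^2\varphi$. Gaussian hypercontractivity gives $\int P^4\varphi\le9^{2m}\|P\|^4$. By Cauchy–Schwarz, at least half of $\int P^2\varphi$ comes from $[-R_0,R_0]$, where $R_0=C\sqrt m$. Thus $\int_{-R}^RP^2\varphi^2\ge\varphi(R_0)\|P\|^2/2$ for $R\ge R_0$.

Hence there is a polynomial $Q$ with
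$$\int_{-R}^RQP\varphi^2=(1-\varrho)\int_{|u|>R}P\varphi\quad\text{for all }P,\qquad \|Q\|\le3e^{-R^2/4}/\varphi(R_0).$$
The Hermite identity $(H_j\varphi)'=-H_{j+1}\varphi$ gives $\mathrm{TV}(Q\varphi)\le\sqrt{2m}\|Q\|$. This is at most $\min(\varrho,1-\varrho)/2$ for $R=C'\sqrt m$. Then $g^\circ=(1-\varrho+Q\varphi)\mathbb I_{[-R,R]}$ belongs to $\mathcal G_m^{\mathrm I}$, with $\mathrm{TV}(g^\circ)<2$ and $\int g^\circ\le2R$.

*Smooth approximation.* Let $\mathbf m(g)=(\int gH_j\varphi)_{j<2m}$. Then (5) reads $\mathbf m(g)=\mathbf e$, where $\mathbf e$ is the image of the constant $1-\varrho$.

For $0\le g\le1$, let $g_R$ be the convolution of $g\mathbb I_{[-R,R]}$ with a logistic density of scale $1/R$. Each derivative of that density is bounded by a multiple of the density, so $g_R\in\mathcal F$. Also $\mathbf m(g_R)\to\mathbf m(g)$. For integrable $g$, this operation increases neither the integral nor the total variation.

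The map $\mathbf m$ sends the bounded functions onto $\mathbb R^{2m}$. So $\mathbf e$ is interior to a simplex whose vertices are images of $[0,1]$-valued functions. By the approximation just given, these functions can be taken in $\mathcal F$. For $g\in\mathcal G_m^\bullet$, we can therefore restore (5) by mixing $g_R$ with a convex combination of them, using a weight that tends to zero.

Apply this to a nearly optimal $g$. For intervals, first mix $g$ with a small multiple of $g^\circ$ to make its variation less than 2. This proves the last assertion.

*Extremal functions.* The infimum of $\int g$ over $0\le g\le1$, as a function of the prescribed value of $\mathbf m(g)$, is convex and finite near $\mathbf e$. It thus has a subgradient there. Minimizers in $\mathcal G_m^{\mathrm S}$ exist by weak-* compactness. Each minimizes $\int g(1-P\varphi)$ for some $P$, so it equals $\mathbb I\{P\varphi>1\}$ almost everywhere. Conversely, every feasible function of this form is optimal.

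Since $(1/\varphi)^{(2m)}>0$, Rolle's theorem shows that $P-1/\varphi$ has at most $2m$ zeros. So, for a minimizer, $g-(1-\varrho)$ has the sign of a nonzero polynomial of degree at most $2m$. Hence $g\notin\mathcal G_{m+1}^{\mathrm S}$, which proves strict monotonicity.

For $m=1$, the function $\mathbb I\{|u|<z\}$ is feasible, has the required form, and has variation 2. For $m=2$, the function $\mathbb I\{t_1<|u|<t_2\}$ is feasible by the defining equations. It has the required form with $P$ affine in $u^2$, because $1/\varphi$ is strictly convex in $u^2$. ∎

**Proof of Theorem 4.** Condition on $D_1,D_2,D_3$. Work on the event of Theorem 1, intersected with $\{|\widehat\nu^2-\nu^2|\lesssim\sqrt{L/n}\}$. By Bernstein's inequality, this event has probability $1-O(n^{-m})$. Note that $n^{-m}\le b_n^{2m}$.

*Step 1: $G$ is admissible.* Write $W=[t_-,t_+]$. On each new fold, and for $1\le j\le8m$, consider the averages of
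$$\xi_i(\theta)^j\qquad\text{and}\qquad |a_i|^{j-1}\{\xi_i(t_-)-\xi_i(t_+)\}.$$
Let $\mathcal B$ be the event that all of them are within $n^{-1/8}$ of their means. Every moment of the summands is bounded, so Rosenthal's inequality gives $\mathbb P(\mathcal B^c)=O(n^{-2m})$. The second mean is $O(n^{-1/8})$, because the density is bounded.

Each $\xi_i(t)$ is monotone and bounded by $|a_i|$. So, on $\mathcal B$, each sample moment has total variation $O(n^{-1/8})$ over $W$. The $k$-statistics are polynomials in these moments with bounded coefficients. By (A.6), every coefficient of $\widehat\Lambda_{l,t}$ therefore has supremum and total variation $O(n^{-1/8})$ over $W$. Since $g\in\mathcal F$ and $Z(t)$ is monotone,
$$|\widehat g_t-g|\lesssim n^{-1/8}\min(g,1-g),\qquad \mathrm{TV}(G)\le\mathrm{TV}(g)+O(n^{-1/8}). \tag{A.8}$$
Thus the output conditions of Algorithm 2 hold on $\mathcal B$. As $\mathbb EG(\theta)^2=O(1)$, the coverage probability is $\mathbb EG(\theta)+O(n^{-m})$.

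*Step 2: coverage.* Let $c_j$ be the cumulants of $Z(\theta)$, and put $\Lambda(u)=\sum_{j=2}^{8m}c_ju^j/j!-u^2/2$. By (A.6),
$$c_1=O(b_n),\qquad c_2-1=O(n^{-1/4}),\qquad c_j=O(n^{1-j/2})\quad(j\ge3).$$
Write $g(u)=\int\check g(\omega)e^{i\omega u}d\omega$. The polynomials $\widehat\Lambda_{l,\theta}$ are unbiased for $\Lambda$, and are independent of each other and of $Z(\theta)$. Hence
$$\mathbb EG(\theta)=\int\check g(\omega)\sum_{l=0}^{8m}\frac{\{-\Lambda(i\omega)\}^l}{l!}\ \mathbb Ee^{i\omega Z(\theta)}\,d\omega .$$
The range $|\omega|>n^{1/16}$ contributes $O(n^{-m})$, because $\check g$ is a Schwartz function. On the remaining range, Taylor's theorem gives
$$\mathbb Ee^{i\omega Z(\theta)}=\exp\big\{ic_1\omega-\omega^2/2+\Lambda(i\omega)+O(|\omega|^{8m+1}n^{-(8m-1)/2})\big\},$$
and the remainder is $O(n^{-m})$. On that range also $|\Lambda(i\omega)|\lesssim n^{-1/8}$, so the finite sum equals $e^{-\Lambda(i\omega)}+O(n^{-m})$. By (5),
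$$\mathbb EG(\theta)=\int g(u)\varphi(u-c_1)\,du+O(n^{-m})=1-\varrho+O(b_n^{2m}).$$

*Step 3: length.* By (A.8), the expected length is at most $\{1+o(1)\}\int_W\mathbb Eg(Z(t))\,dt+O(1/n)$. As in the proof of (A.7), at $t=\theta+\sigma v/\sqrt{n_0}\in W$ we have $Z(t)\Rightarrow N(-v,1)$ and $\mathbb Eg(Z(t))\lesssim1/(1+v^2)$. So the integral is $\{1+o(1)\}\sigma n_0^{-1/2}\int g$. It remains to choose $\gamma$ with $\int g<2z\kappa\sqrt{1-(8m+3)\gamma}$. ∎

**Proof of Theorem 5.** We first show that a change of order $b_n/\sqrt n$ in $\theta$ can be made almost invisible. Hiding a signal on a random support is a standard device (Ingster et al., 2010; Cai and Guo, 2017). Here it is combined with a local change in the conditional density.

*Step 1: a reference model.* Fix $\iota\in(0,1/4]$. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,\iota]$, $0\le\chi'\le1$, and $\chi'=1$ on $[2\iota,\infty)$. Set
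$$f_0(u)=f_*e^{-\chi(\rho_\tau(u))},\qquad f_*=\frac{\tau(1-\tau)}{B},\qquad B=\int_0^\infty e^{-\chi}\in[1,1+2\iota].$$
This density has $\tau$-quantile zero, equals $f_*$ on $[-\iota,\iota]$, and is $\frac14$-Lipschitz. All derivatives of $\log f_0$ are bounded. Its Fisher information satisfies $I\le\tau(1-\tau)$. Let $F_0$ be its distribution function.

Under $P_t$, let $x_2,\dots,x_p$ be independent random signs, and let $y=tx_2+\varepsilon$ with $\varepsilon\sim f_0$ independent of $x$. Then $P_t\in\mathcal P$, $\theta=t$, and $\sigma\sqrt I\le1+2\iota$.

*Step 2: perturbed models.* If the second term of (2) is at least the first, let $(j,r)=(1,q-1)$. Otherwise let $(j,r)=(2,s-1)$; in this case $s\ge(n/L)^{1/6}\to\infty$. For small constants $c',c''\in(0,1]$, put
$$\eta=\sqrt{c'rL/n},\qquad h=\eta^{2/3},\qquad\text{and let}\quad|\Delta|\le c''\eta^jh^{2-j}.$$
In both cases $\eta^jh^{2-j}\asymp b_n/\sqrt n$ and $|\Delta|\le\eta h$.

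For $S\subset\{3,\dots,p\}$ of size $r$, let $\zeta=r^{-1/2}\sum_{l\in S}x_l$ and $\mathcal I=\mathbb I\{|\zeta|\le2\}$. With $\bar c=\mathbb E[\zeta^2\mid\mathcal I=1]$, define
$$B_0=\frac{\mathcal I}{\mathbb E\mathcal I},\qquad B_1=-\frac{\zeta\mathcal I}{\mathbb E[\zeta^2\mathcal I]},\qquad B_2=\frac{(\zeta^2-\bar c)\mathcal I}{\mathbb E[(\zeta^2-\bar c)^2\mathcal I]}.$$
The first two are bounded, since $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le3$. The third is used only when $j=2$, and is then bounded by the central limit theorem. By construction,
$$\mathbb EB_0=1,\qquad \mathbb E[B_j(v-\zeta)^j]=1\quad\text{for every }v\in\mathbb R. \tag{A.9}$$

Let $\Psi$ be smooth, equal to one on $[-1,1]$, and zero outside $[-2,2]$. Put $\mu_x=\Delta x_2+\eta\zeta$. Define $Q_S$ by keeping the law of $x$ and giving $y$ the conditional distribution function $F_0+R_1+R_2$, where
$$R_1(y)=-f_*(\mu_x-\Delta x_2B_0)\Psi(2y/\iota),\qquad 
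R_2(y)=-f_*\Delta x_2\Big\{B_0-B_j\Big(\frac{y-\mu_x}\eta\Big)^j\Big\}\Psi(y/h).$$

We check that $Q_S\in\mathcal P$. First, $\sup_x|\mu_x|\le|\Delta|+\eta\sqrt r\to0$, so $R_1'$ and $R_1''$ tend to zero uniformly. The term $R_2$ vanishes unless $|\zeta|\le2$ and $|y|\le2h$. When $|\zeta|\le2$ we have $|\mu_x|\le3\eta<h$, and therefore
$$|R_2'|\le Cc''h,\qquad |R_2''|\le Cc''.$$
Both terms are supported in $[-\iota,\iota]$. So, for small $c''$, the function $f_0+R_1'+R_2'$ is a positive $1$-Lipschitz density within $o(1)$ of $f_0$.

Next, $F_0(\mu_x)=\tau+f_*\mu_x$ and $(R_1+R_2)(\mu_x)=-f_*\mu_x$. Thus the conditional $\tau$-quantile is exactly $\mu_x$. Its coefficient vector has at most $r+1\le s$ nonzero entries, and $\theta=\Delta$.

If $j=2$, the density at this quantile is $f_*$, so $w=e_2/f_*$. If $j=1$, it is $f_*(1+ax_2B_1)$ with $a=\Delta/\eta$. With $v_S=r^{-1/2}\sum_{l\in S}e_l$, (A.9) then gives
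$$J=f_*\{\mathrm{Id}-a(e_2v_S^\top+v_Se_2^\top)\},\qquad w=\frac{e_2+av_S}{f_*(1-a^2)}.$$
Here $\|w\|_0\le q\le k$ and $|a|\sqrt r\le h\sqrt r\le b_n\to0$. Since $1/f_*\le3M/4$, Assumptions 1–4 hold in both cases.

*Step 3: indistinguishability.* Let $u_S=dQ_S/dP_0-1=(R_1'+R_2')/f_0$. The bounds above give $\mathbb E_0u_S^2\le C(\eta^2+h^3)=2C\eta^2$, with $C$ independent of $c'$. By (A.9), $\mathbb E_0[u_S\mid y,x_2]=0$.

Given $(y,x_2)$, the variable $u_S$ is a symmetric function of $r$ independent signs. Its Hoeffding decomposition, together with $\binom li/\binom ri\le l/r$ for $1\le i\le r$ and $l\le r$, yields
$$0\le\mathbb E_0[u_Su_{S'}]\le\frac{\#(S\cap S')}r\,\mathbb E_0u_S^2 .$$
Let $\bar Q$ be the average of $Q_S^n$ over $S$. For small $c'$ and independent uniform $S,S'$,
$$1+\chi^2(\bar Q,P_0^n)=\mathbb E\big(1+\mathbb E_0[u_Su_{S'}]\big)^n\le\mathbb E\,p^{\#(S\cap S')/10}\le\Big(1+\frac{rp^{1/10}}{p-2}\Big)^r.$$
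The last step expands over subsets $E\subset S$ and uses $\mathbb P(E\subset S')\le\{r/(p-2)\}^{\#E}$. So the total variation distance between $\bar Q$ and $P_0^n$ is at most $sp^{-9/20}$.

Adding $tx_2$ to $y$ transfers the construction from $P_0$ to any $P_t$. Hence every confidence set satisfies
$$\big|P_t^n(t+\Delta\in C)-(1-\varrho)\big|\le\mathrm{err}(C)+sp^{-9/20}\qquad\text{for all $t$ and }|\Delta|\le cb_n/\sqrt n. \tag{A.10}$$
If $p\ge n^{2m}$, then $s\le\sqrt n\,b_n$ and $b_n\ge n^{-1/3}$ give $sp^{-9/20}/b_n^{2m}\le n^{1/6-7m/30}\to0$.

*Step 4: the limit experiment.* Let $\delta_n=(nI)^{-1/2}$. For a sequence of confidence sets, define
$$\pi_n(v)=\int_0^1P_{t+v\delta_n}^n(t\in C)\,dt.$$
This is the acceptance probability, under $P_{v\delta_n}^n$, of a single randomized test: draw $t$ uniformly, add $tx_{i2}$ to each response, and accept if $t\in C$.

Each derivative of $\pi_n$ is bounded uniformly in $n$ and $v$. Indeed, the first $v$-derivative of the log-likelihood is a normalized sum of bounded centered variables, so all its moments are bounded. The higher derivatives of the log-likelihood are bounded outright. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\pi_n$ and its derivatives converge locally uniformly to some $\pi$ and its derivatives.

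The experiments $(P_{v\delta_n}^n)_v$ are locally asymptotically normal, with limit $(N(v,1))_v$. A pointwise limit of power functions is a power function in the limit experiment (van der Vaart, 1998, Theorem 15.1). Thus
$$\pi(v)=\int g(u)\varphi(u-v)\,du$$
for some $0\le g\le1$, which is unique almost everywhere.

Suppose that $C$ is a half-line extending to the left. For $a>0$, the difference $\mathbb I\{t-a\delta_n\in C\}-\mathbb I\{t\in C\}$ is also a test. Its averaged acceptance probability tends to $\pi(v+a)-\pi(v)$. The same theorem and uniqueness give $g(\cdot+a)\ge g$ almost everywhere, so $g$ has a nondecreasing version.

An interval is the difference of two nested half-lines of this kind. Passing to a further subsequence, we conclude that $g$ has a version with $\mathrm{TV}(g)\le2$ whenever the sets are intervals.

*Step 5: conclusion.* For (a), choose $\iota$ with $(1+2\iota)\kappa<\kappa_{m+1}^\bullet$. Suppose that, along a subsequence, $\mathrm{len}(C)\le\kappa$ and $\mathrm{err}(C)=o(b_n^{2m})$.

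By (A.10), $\pi_n=1-\varrho+o(b_n^{2m})$ uniformly on $[-cb_n,cb_n]$. Take finite differences with step $cb_n/(2m)$. The derivative bounds then give $\pi(0)=1-\varrho$ and
$$\int gH_l\varphi=\pi^{(l)}(0)=0,\qquad 1\le l\le2m .$$

For fixed $K>0$, a change of variables gives
$$\int_{-K}^K\pi_n(v)\,dv\le\delta_n^{-1}\int_{-K\delta_n}^{1+K\delta_n}\mathbb E_t|C|\,dt\le(1+2K\delta_n)\,2z\kappa(1+2\iota).$$
Letting $n\to\infty$ and then $K\to\infty$, we get $\int g=\int\pi\le2z\kappa(1+2\iota)<2z\kappa_{m+1}^\bullet$.

The symmetrization $\{g(u)+g(-u)\}/2$ has the same integral and no larger variation. It satisfies the same moment conditions and is also orthogonal to $H_{2m+1}$. It therefore belongs to $\mathcal G_{m+1}^\bullet$, which contradicts the definition of $\kappa_{m+1}^\bullet$. This proves the lower bound, and (6) follows from Theorem 4.

For (b), suppose that the error is $o(b_n)$ along a subsequence. The same argument gives a nondecreasing $g$ with $\int g\varphi=1-\varrho$ and $\int ug(u)\varphi(u)\,du=0$. Such a function is constant almost everywhere, so $\pi\equiv1-\varrho$. But tightness of $\sqrt n(\widehat U-\theta)$ forces $\pi(v)\to0$ as $v\to-\infty$, a contradiction. ∎
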